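# A Short Convergence Analysis of a Reduced Space BFGS Barrier Algorithm, with a Correction to the Superlinear Result

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained convergence proofs for the primal–dual reduced space BFGS method of Wächter and Biegler, with a fixed barrier parameter. Their global theorem is proved under its original assumptions, which include bounded iterates, bounded penalty parameters and uniform curvature bounds on the BFGS pairs. Their 2-step superlinear result is false as stated, as an example in two variables shows. We prove it after two corrections, neither of which can be dropped: the secant vector includes the bound multipliers, and the update threshold decays subexponentially. As in the original, this part assumes convergence to a regular solution with positive definite reduced Hessian, and eventually full steps. The local analysis rests on one Lyapunov inequality.

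## 1 Introduction

Consider the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\qquad x^{(i)}\ge 0\ \ (i\in\mathcal I), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $m<n$. Interior point methods approach it through the barrier problems

$$\min\ \varphi_\mu(x):=f(x)-\mu\sum_{i\in\mathcal I}\ln x^{(i)}\quad\text{s.t.}\quad c(x)=0. \tag{1.2}$$

Wächter and Biegler [11] proposed a reduced space BFGS method for (1.2) with fixed $\mu>0$. Their main result has a global part and a local part.

The global part [11, Theorem 3.2] says that the optimality error tends to zero along a subsequence. It assumes bounded iterates, basis matrices and penalty parameters, and uniform curvature bounds on the BFGS pairs. We prove it at full strength as Theorem 3.1.

The local part [11, Corollaries 6.1 and 6.2] claims a 2-step Q-superlinear rate. It assumes that the iterates converge to a regular solution with positive definite reduced Hessian, and that full steps are eventually taken. **This claim is false as stated** (Example 6.1). Theorem 6.1 proves it under the same assumptions with two corrections: the secant vector contains the bound multipliers, and the thresholds $\gamma_k$ in the update test satisfy $\gamma_k^{1/k}\to1$. Since convergence is a hypothesis of the rate results, the separate attraction statement [11, Theorem 4.1] is neither used nor reproved.

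Section 2 describes the method, explains the simplification and relates it to earlier work. Section 3 proves global convergence. Section 4 contains the Lyapunov argument, from which Sections 5 and 6 derive the R-linear and 2-step superlinear rates. No convergence result is taken from the literature.

Norms are Euclidean, and a subscript $k$ or $*$ denotes evaluation at the $k$th iterate or at the solution. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$ under consideration, with $C$ independent of $k$.

## 2 The Algorithm

### 2.1 The Search Directions

The iterates $z=(x,v)$ lie in the set $\Omega$ where $x^{(i)},v^{(i)}>0$ for $i\in\mathcal I$. The remaining components of $v$ are fixed at zero. The matrix $A(x):=\nabla c(x)$ is assumed to have full column rank at the iterates. The columns of $Z(x)$ form a basis of the null space of $A(x)^T$, and $Y(x)$ makes $[Y(x)\ Z(x)]$ nonsingular. With

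$$g(x):=Z(x)^T\nabla\varphi_\mu(x),\qquad r(z):=\big(x^{(i)}v^{(i)}-\mu\big)_{i\in\mathcal I},$$

the optimality conditions of (1.2) read $g=0$, $c=0$, $r=0$.

Let $\Sigma_k$ be diagonal, with entries $v_k^{(i)}/x_k^{(i)}$ for $i\in\mathcal I$ and zero otherwise. Given a symmetric positive definite $B_k$, the direction $d_k=(d_k^x,d_k^v)$ is defined by

$$p_k^Y:=-(A_k^TY_k)^{-1}c_k,\qquad q_k:=Y_kp_k^Y,\qquad w_k:=Z_k^T\Sigma_kq_k, \tag{2.1}$$

$$(B_k+Z_k^T\Sigma_kZ_k)\,p_k=-g_k-w_k,\qquad d_k^x:=q_k+Z_kp_k, \tag{2.2}$$

$$x_k^{(i)}(d_k^v)^{(i)}+v_k^{(i)}(d_k^x)^{(i)}=-r_k^{(i)}\qquad(i\in\mathcal I). \tag{2.3}$$

In particular,

$$A_k^Td_k^x=-c_k,\qquad g_k=-B_kp_k-Z_k^T\Sigma_kd_k^x. \tag{2.4}$$

### 2.2 The Merit Function

Progress is measured by

$$\Phi_\nu(z):=\varphi_\mu(x)+\mathcal V(z)+\nu\|c(x)\|,\qquad \mathcal V(z):=\sum_{i\in\mathcal I}\big(x^{(i)}v^{(i)}-\mu\ln(x^{(i)}v^{(i)})\big), \tag{2.5}$$

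with $\Phi_\nu=\infty$ outside $\Omega$. The term $\mathcal V$ comes from [2]. By (2.3) and (2.4), the directional derivative of $\Phi_{\nu_k}$ at $z_k$ along $d_k$ is $-\Delta_k$, where

$$\Delta_k:=-\nabla\varphi_\mu(x_k)^Td_k^x+\sum_{i\in\mathcal I}\frac{(r_k^{(i)})^2}{x_k^{(i)}v_k^{(i)}}+\nu_k\|c_k\|. \tag{2.6}$$

The penalty parameter is $\nu_k:=\nu_{k-1}$, unless $c_k\ne0$ and $\nu_{k-1}<\pi_k+\rho$, where $\rho>0$ is fixed and

$$\pi_k:=\frac{\nabla\varphi_\mu(x_k)^Tq_k-\min\{0,w_k^Tp_k\}}{\|c_k\|}. \tag{2.7}$$

In that case $\nu_k:=\pi_k+2\rho$. Every change raises the parameter by more than $\rho$, so a bounded sequence $\{\nu_k\}$ is eventually constant.

By (2.2), $-\nabla\varphi_\mu(x_k)^Td_k^x\ge p_k^TB_kp_k+w_k^Tp_k-\nabla\varphi_\mu(x_k)^Tq_k$. The penalty rule therefore gives

$$\Delta_k\ \ge\ p_k^TB_kp_k+\sum_{i\in\mathcal I}\frac{(r_k^{(i)})^2}{x_k^{(i)}v_k^{(i)}}+\rho\|c_k\|. \tag{2.8}$$

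Thus $d_k$ is either zero or a descent direction.

### 2.3 The BFGS Approximation

For $s^Ty>0$, the BFGS update of $B$ is

$$B_+:=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}. \tag{2.9}$$

The method uses $s_k:=\alpha_kp_k$, where $\alpha_k$ is the step length. The secant vector in [11] is

$$y_k:=Z_{k+1}^T\nabla f(x_{k+1})-Z_k^T\nabla f(x_k). \tag{2.10}$$

For the local results we use the corresponding vector for the Lagrangian of (1.1),

$$y_k:=Z_{k+1}^T\big(\nabla f(x_{k+1})-v_k\big)-Z_k^T\big(\nabla f(x_k)-v_k\big). \tag{2.11}$$

It still requires no multipliers for the equality constraints. The two vectors coincide if the rows of $Z(x)$ indexed by $\mathcal I$ are constant, for example for linear constraints with a fixed basis.

All we need about (2.9) is expressed through

$$\psi(B):=\operatorname{tr}B-\ln\det B>0,\qquad \omega(s,y):=\frac{\|y\|^2}{s^Ty}-1-\ln\frac{s^Ty}{\|s\|^2}.$$

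**Lemma 2.1** *Let $s^Ty>0$ and $\varepsilon:=\|y-s\|/\|s\|$.*

*(a) If $B$ is symmetric positive definite, so is $B_+$, and $\psi(B_+)=\psi(B)-\omega(s,Bs)+\omega(s,y)$.*

*(b) For each $K$ there is $\beta>0$ such that $\omega(s,y)\le K$ implies $s^Ty\ge\|s\|^2/\beta$ and $\|y\|\le\beta\|s\|$.*

*(c) We have $\omega(s,y)\ge0$, and $\omega(s,y)\le2\varepsilon^2$ if $\varepsilon\le\frac12$. Moreover, $\omega(s,y)\to0$ implies $\varepsilon\to0$.*

**Proof:** Complete $s$ to a basis by $B$-orthonormal vectors that are $B$-orthogonal to $s$. In this basis the quadratic form $B$ is $\operatorname{diag}(s^TBs,I)$, while $B_+$ has leading entry $s^Ty$ with Schur complement $I$. Hence $B_+$ is positive definite and $\det B_+/\det B=s^Ty/s^TBs$. Taking the trace of (2.9) now gives (a).

Next write $y=ts+u$ with $u\perp s$, so that $t=s^Ty/\|s\|^2>0$. Then

$$\omega(s,y)=(t-1-\ln t)+\frac{\|u\|^2}{t\|s\|^2},\qquad \varepsilon^2=(t-1)^2+\frac{\|u\|^2}{\|s\|^2}.$$

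The function $t-1-\ln t$ is positive except at $t=1$, tends to infinity at both ends of $(0,\infty)$, and is at most $(t-1)^2/t$. This gives (b) and (c). □

The customary local analysis [3, 4, 11] proceeds in stages. It shows that a fixed fraction of the updates is well behaved, derives a linear rate in the number of updates, deduces that the errors are summable, and only then bounds $B_k$. We bypass these stages. By (c), an inexact secant pair raises $\psi$ only by the *square* of its error, and squares are what the line search controls. Consequently $\psi$ plus a multiple of the merit function satisfies a single inequality, (4.4), which bounds $B_k$ and yields the Dennis–Moré condition [6] at once. No lower growth estimate for the merit function is needed.

The ingredients have precedents. The function $\psi$ and the notion of good iterations are due to Byrd and Nocedal [4], and the symmetric form of (a) is Lemma 2.1 of Rodomanov [10]. Kumada, Marumo and Takeda [7] split $\omega$ as above. They also combine a matrix error and an objective gap in one potential, for a different method in which a safeguard first guarantees linear convergence. Square-summability and square-Dini conditions appear for other secant methods in [8] and [1]. Our contribution is the direct argument of Section 4, the resulting short analysis, and Example 6.1.

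### 2.4 Description of the Algorithm

*Given:* $z_0\in\Omega$, a symmetric positive definite $B_0$, constants $\nu_{-1},\rho>0$, $\eta\in(0,1)$ and $0<\tau<\bar\tau<1$, and numbers $\gamma_k>0$ with $\sum_k\gamma_k^2<\infty$. (The stronger condition $\sum_k\gamma_k<\infty$ is imposed in [11].)

For $k=0,1,2,\dots$:

1. Compute $d_k$ from (2.1)–(2.3), and $\nu_k$ as in Section 2.2.

2. Starting from $\alpha=1$, replace $\alpha$ by a number in $[\tau\alpha,\bar\tau\alpha]$ until
$$\Phi_{\nu_k}(z_k+\alpha d_k)\le\Phi_{\nu_k}(z_k)-\eta\alpha\Delta_k. \tag{2.12}$$
Call the result $\alpha_k$ and set $z_{k+1}:=z_k+\alpha_kd_k$. Alternatively, the search may start from the largest $\alpha\le1$ that covers at most a fixed fraction of the way to the boundary of $\Omega$.

3. If $s_k^Ty_k>0$ and
$$\|p_k^Y\|\le\gamma_k\|p_k\|, \tag{2.13}$$
obtain $B_{k+1}$ from (2.9). Otherwise set $B_{k+1}:=B_k$.

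We denote by $U$ the set of iterations in which the update is made.

## 3 Global Convergence Analysis

In this section $y_k$ may be given by (2.10), by (2.11), or by any other rule. The following conditions are contained in [11, Assumption 3.1].

**Assumption 3.1**

I. The sequence $\{x_k\}$ is bounded.

II. The sequences $\{Z_k\}$ and $\{Y_k(A_k^TY_k)^{-1}\}$ are bounded.

III. There are $\kappa_1,\kappa_2>0$ with $s_k^Ty_k\ge\kappa_1\|s_k\|^2$ and $\|y_k\|^2\le\kappa_2\,s_k^Ty_k$ for all $k\in U$.

Call iteration $k$ *$\beta$-good* if $p_k^TB_kp_k\ge\|p_k\|^2/\beta$ and $\|B_kp_k\|\le\beta\|p_k\|$. Define the optimality error

$$E_k:=\|g_k\|^2+\|r_k\|^2+\|c_k\|.$$

The next lemma, a backtracking estimate of the type used in [3, 5], is the only place where we examine the line search.

**Lemma 3.1** *Let Assumptions 3.1 I and II hold, and let $\{\nu_k\}$ be bounded, with final value $\bar\nu$. Then $\Phi_k:=\Phi_{\bar\nu}(z_k)$ is eventually nonincreasing and has a finite limit. For each fixed $\beta$, the $\beta$-good iterations satisfy*

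$$E_k+\|d_k\|^2\lesssim\Phi_k-\Phi_{k+1}. \tag{3.1}$$

**Proof:** Once $\nu_k=\bar\nu$, (2.12) makes $\Phi_k$ nonincreasing. Since $\{x_k\}$ is bounded, each of the summands

$$f(x),\qquad\bar\nu\|c(x)\|,\qquad-\mu\ln x^{(i)},\qquad x^{(i)}v^{(i)}-\mu\ln(x^{(i)}v^{(i)})$$

is bounded below along the iterates. So $\Phi_k$ converges, and each summand is also bounded above. Thus $x_k^{(i)}$ and $x_k^{(i)}v_k^{(i)}$, $i\in\mathcal I$, are bounded and bounded away from zero. In other words, $\{z_k\}$ lies in a compact subset of $\Omega$.

For $\beta$-good $k$, relations (2.1)–(2.4) and (2.8) now give

$$\|d_k\|+\|g_k\|\lesssim\|p_k\|+\|r_k\|+\|c_k\|,\qquad \|p_k\|^2+\|r_k\|^2+\|c_k\|\lesssim\Delta_k.$$

As $c_k$ is bounded, it follows that

$$E_k+\|d_k\|^2\lesssim\Delta_k. \tag{3.2}$$

It remains to bound $\alpha_k$ away from zero. By (2.6), $\Delta_k\lesssim1+\|d_k\|$, so (3.2) shows that these $d_k$ are bounded. For all $\alpha$ below a fixed positive number, $z_k+\alpha d_k$ therefore stays in a fixed compact subset of $\Omega$. Taylor's theorem, the identity $c_k+\alpha A_k^Td_k^x=(1-\alpha)c_k$, and (3.2) give

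$$\Phi_{\bar\nu}(z_k+\alpha d_k)\le\Phi_k-\alpha\Delta_k+C\alpha^2\|d_k\|^2\le\Phi_k-\alpha(1-C'\alpha)\Delta_k.$$

Hence (2.12) holds for all $\alpha\le\bar\alpha$, with $\bar\alpha>0$ independent of $k$. So $\alpha_k$ is either the first trial value or at least $\tau\bar\alpha$. The first trial value is bounded away from zero under both starting rules, because $d_k$ is bounded. Now (2.12) and (3.2) yield (3.1). □

**Theorem 3.1** *If Assumption 3.1 holds and $\{\nu_k\}$ is bounded, then*

$$\liminf_{k\to\infty}\big(\|g_k\|+\|r_k\|+\|c_k\|\big)=0.$$

**Proof:** Since $\Phi_k-\Phi_{k+1}\to0$, it suffices by (3.1) to find one $\beta$ with infinitely many $\beta$-good iterations. If $U$ is finite, then $B_k$ is eventually constant and this is clear.

Let $U$ be infinite. For $k\in U$ we have $\omega(s_k,y_k)\le K:=\kappa_2-1-\ln\kappa_1$. If $\omega(s_k,B_ks_k)>K+1$ for all large $k\in U$, then Lemma 2.1(a) gives $\psi(B_k)\to-\infty$, which is impossible. So $\omega(s_k,B_ks_k)\le K+1$ infinitely often. By Lemma 2.1(b), these iterations are $\beta$-good for a common $\beta$. □

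## 4 Local Convergence

The following conditions are among those under which [11] states its rates.

**Assumption 4.1** *The iterates converge to a point $z_*=(x_*,v_*)\in\Omega$ with these properties.*

I. The Hessians of $f$ and $c$ are Lipschitz continuous near $x_*$.

II. $A_*$ has full column rank, $c(x_*)=0$, $r(z_*)=0$, and $\nabla f(x_*)+A_*\lambda_*-v_*=0$ for some $\lambda_*$.

III. $G_*:=Z_*^TW_*Z_*$ is positive definite, where $W_*:=\nabla^2(f+\lambda_*^Tc)(x_*)$.

IV. Near $x_*$, the matrix $Z$ is Lipschitz continuous, and $[Y\ Z]$, $[Y\ Z]^{-1}$ and $Y(A^TY)^{-1}$ are bounded.

These conditions imply Assumptions 3.1 I and II. Assumption 3.1 III is no longer required. Put

$$e_k:=\|x_k-x_*\|,\qquad\sigma_k:=\|z_k-z_*\|+\|z_{k+1}-z_*\|.$$

Two Taylor estimates prepare the main step. The first is standard; compare [5].

**Lemma 4.1** *Under Assumption 4.1, the map $F:=(g,c)$ vanishes at $x_*$ and has there the nonsingular derivative*

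$$Jh=\big(Z_*^T(W_*+\Sigma_*)h,\ A_*^Th\big).$$

*Moreover,*

$$e_k\lesssim\|g_k\|+\|c_k\|\lesssim e_k,\qquad \|z_k-z_*\|\lesssim e_k+\|r_k\|,\qquad \|z_k-z_*\|^2\lesssim E_k. \tag{4.1}$$

**Proof:** Write $g(x)=Z(x)^T\big(\nabla\varphi_\mu(x)+A(x)\lambda_*\big)$. The first factor is continuous. The second vanishes at $x_*$ and has derivative $W_*+\Sigma_*$ there. This gives the formula for $J$.

If $Jh=0$, then $h=Z_*p$ with $(G_*+Z_*^T\Sigma_*Z_*)p=0$, so $h=0$. Thus $J$ is nonsingular, which gives the first pair of estimates. The next follows from $v^{(i)}=(\mu+r^{(i)})/x^{(i)}$, and the last combines them. □

**Lemma 4.2** *Let Assumption 4.1 hold and let $y_k$ be given by (2.11). In the iterations that satisfy (2.13),*

$$\|y_k-G_*s_k\|\lesssim(\sigma_k+\gamma_k)\|s_k\|. \tag{4.2}$$

**Proof:** Let $\ell(x):=\nabla f(x)+A(x)\lambda_*-v_k$ and $h:=x_{k+1}-x_k$. Then $\ell(x_k)=O(\sigma_k)$ by Assumption 4.1 II. Since $Z^TA=0$,

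$$y_k=Z_{k+1}^T\big(\ell(x_{k+1})-\ell(x_k)\big)+(Z_{k+1}-Z_k)^T\ell(x_k)=Z_*^TW_*h+O(\sigma_k\|h\|).$$

By (2.13), $h=Z_ks_k+\alpha_kq_k=Z_*s_k+O\big((\sigma_k+\gamma_k)\|s_k\|\big)$. Substitution gives (4.2). □

**Theorem 4.1** *Let Assumption 4.1 hold, let $y_k$ be given by (2.11), and let $\{\nu_k\}$ be bounded. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and*

$$\|(B_k-G_*)p_k\|=o(\|p_k\|)\qquad(k\in U). \tag{4.3}$$

**Proof:** The update (2.9) is preserved by the scaling

$$\hat s_k:=G_*^{1/2}s_k,\qquad\hat y_k:=G_*^{-1/2}y_k,\qquad\hat B_k:=G_*^{-1/2}B_kG_*^{-1/2}.$$

Let $\delta_k:=\omega(\hat s_k,\hat B_k\hat s_k)$ for $k\in U$, and $\delta_k:=0$ otherwise. By (4.2) and Lemma 2.1(a), (c), for large $k\in U$,

$$\psi(\hat B_{k+1})\le\psi(\hat B_k)-\delta_k+C\sigma_k^2+C\gamma_k^2.$$

We absorb the term $C\sigma_k^2$ in one of two ways.

*Case a): $\delta_k>1$.* Since $\sigma_k\to0$, we have $C\sigma_k^2\le\delta_k/2$ for large $k$.

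*Case b): $\delta_k\le1$.* By Lemma 2.1(b), iteration $k$ is $\beta$-good with $\beta$ depending only on $G_*$. As $\sigma_k\le2\|z_k-z_*\|+\|d_k\|$, estimates (4.1) and (3.1) give $C\sigma_k^2\le C'(\Phi_k-\Phi_{k+1})$.

In both cases,

$$\psi(\hat B_{k+1})+C'\Phi_{k+1}\ \le\ \psi(\hat B_k)+C'\Phi_k-\tfrac12\delta_k+C\gamma_k^2. \tag{4.4}$$

This also holds for large $k\notin U$, where $B_{k+1}=B_k$.

Now sum (4.4) over $k$. Since $\psi>0$, $\Phi_k$ converges and $\sum\gamma_k^2<\infty$, we find that $\psi(\hat B_k)$ is bounded and $\sum\delta_k<\infty$. The value $\psi(\hat B_k)$ is the sum of $l-\ln l$ over the eigenvalues $l$ of $\hat B_k$, so these eigenvalues stay in a compact subset of $(0,\infty)$. Finally, $\delta_k\to0$ gives (4.3) by Lemma 2.1(c). □

## 5 R-Linear Convergence

The linear rate is now a consequence of the bounds on $B_k$, regardless of how many updates are made.

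**Theorem 5.1** *Under the hypotheses of Theorem 4.1, $\|z_k-z_*\|\lesssim\theta^k$ for some $\theta\in(0,1)$.*

**Proof:** By Theorem 4.1, all iterations are $\beta$-good for one $\beta$. The gap $T_k:=\Phi_k-\Phi_{\bar\nu}(z_*)$ eventually decreases to zero. The $C^2$ function $\varphi_\mu+\lambda_*^Tc+\mathcal V$ is stationary at $z_*$ and differs from $\Phi_{\bar\nu}$ by $O(\|c\|)$. With (4.1) and (3.1), this gives

$$T_k\lesssim\|z_k-z_*\|^2+\|c_k\|\lesssim E_k\lesssim T_k-T_{k+1}.$$

Hence $T_{k+1}\le\theta^2T_k$ for some $\theta\in(0,1)$ and all large $k$. The same chain shows $\|z_k-z_*\|^2\lesssim T_k$. □

## 6 2-Step Superlinear Convergence

As in Nocedal and Overton [9], we treat iterations with and without an update separately. Each case needs only one linearization.

**Theorem 6.1** *Let Assumption 4.1 hold, let $y_k$ be given by (2.11), and let $\alpha_k=1$ for all large $k$. Then $\{\nu_k\}$ is bounded, and*

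$$\|z_{k+1}-z_*\|=\begin{cases}o(e_k)&\text{for }k\in U,\\[2pt] O(e_{k-1}^2/\gamma_k)&\text{for }k\notin U.\end{cases} \tag{6.1}$$

*If in addition $\gamma_k^{1/k}\to1$, as for $\gamma_k=(k+1)^{-2}$, then $\|z_{k+1}-z_*\|=o(e_{k-1})$. In that case both $\{x_k\}$ and $\{z_k\}$ converge 2-step Q-superlinearly.*

**Proof:** For large $k$ we have $d_k=z_{k+1}-z_k\to0$, and hence $p_k\to0$. Since $\|q_k\|+\|w_k\|\lesssim\|c_k\|$, the numbers $\pi_k$ in (2.7) are bounded, and so is $\{\nu_k\}$. Thus Theorems 4.1 and 5.1 apply.

By (2.2) and (4.1), $\|p_k\|+\|d_k^x\|\lesssim e_k$, and therefore $e_{k+1}\lesssim e_k$. For a full step, (2.3) gives $r_{k+1}^{(i)}=(d_k^x)^{(i)}(d_k^v)^{(i)}=o(e_k)$. So (4.1) yields

$$\|z_{k+1}-z_*\|\lesssim e_{k+1}+o(e_k)\lesssim e_k. \tag{6.2}$$

*Case a): $k\in U$.* By Lemma 4.1 and (2.4),

$$J(x_{k+1}-x_*)=F(x_k)+Jd_k^x+o(e_k)=\big((G_*-B_k)p_k+Z_*^TW_*q_k,\ 0\big)+o(e_k).$$

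The right side is $o(e_k)$ by (4.3) and (2.13). Hence $e_{k+1}=o(e_k)$, and (6.2) gives the first line of (6.1).

*Case b): $k\notin U$.* For large $k$, if (2.13) holds and $p_k\ne0$, then $s_k^Ty_k>0$ by (4.2), and the update is made. So here (2.13) fails or $p_k=0$. Either way,

$$\gamma_k\|p_k\|\le\|p_k^Y\|\lesssim\|c_k\|.$$

The preceding full step satisfied the linearized constraints, so $\|c_k\|\lesssim\|d_{k-1}^x\|^2\lesssim e_{k-1}^2$. By (4.1) and (2.4),

$$e_k\lesssim\|g_k\|+\|c_k\|\lesssim\|p_k\|+\|c_k\|\lesssim e_{k-1}^2/\gamma_k,$$

and (6.2) gives the second line of (6.1).

Finally, if $\gamma_k^{1/k}\to1$, then $e_{k-1}/\gamma_k\to0$ by Theorem 5.1. Since also $e_k\lesssim e_{k-1}$, both lines of (6.1) are $o(e_{k-1})$. □

One example shows that neither correction can be dropped.

**Example 6.1** Let $x=(\xi,t)$, $\mathcal I=\{2\}$, $\mu=1$, and

$$f(x)=\xi^2,\qquad c(x)=t-1-\tfrac12\xi^2,\qquad Z=(1,\xi)^T,\qquad Y=(0,1)^T.$$

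These are the coordinate bases used in [11]. The barrier problem has the minimizer $x_*=(0,1)$, with $v_*^{(2)}=\lambda_*=1$ and $G_*=1$. Take $\nu_{-1}=\rho=1$ and $\eta\le\frac34$, and start from $x_0=(1,1)$, $v_0^{(2)}=1$, $B_0=2$.

Suppose that $x_k=(\xi,1)$ with $0<\xi\le1$, and that $v_k^{(2)}=1$, $B_k=2$ and $\nu_{k-1}=1$. Then

$$g_k=\xi,\qquad p_k^Y=\tfrac12\xi^2,\qquad w_k=\tfrac12\xi^3,\qquad p_k=-\frac{\xi+\xi^3/2}{2+\xi^2}=-\frac\xi2,$$

so $d_k^x=(-\xi/2,0)$ and $d_k^v=0$. Since $\pi_k=-1+\xi^2/2<0$, we have $\nu_k=1$.

On the line $t=v^{(2)}=1$, the merit function equals $1+\frac32\xi^2$. It decreases along the whole step, by $\frac34\Delta_k$ in total, so the full step is accepted. Since $Z^T\nabla f=2\xi$, formula (2.10) gives $y_k=2s_k$. Thus $B_{k+1}=2$ whether or not the update is made. By induction,

$$x_k=(2^{-k},1),\qquad v_k^{(2)}=1,\qquad e_{k+1}/e_{k-1}=\tfrac14 .$$

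All assumptions of [11] hold, but the convergence is only linear.

In this run $\|p_k^Y\|/\|p_k\|=2^{-k}$. With $\gamma_k=3/(k+1)^2$, an update is made in every iteration, so restricting $\gamma_k$ does not repair (2.10). With the summable choice $\gamma_k=2^{-k-1}$, no update is ever made, so (2.11) alone does not suffice either.

**Remark:** The example isolates two gaps in [11]. Lemma 4.1 and equation (5.9) there treat $\nabla f(x_{k+1})+A_{k+1}\lambda_*$ as tending to zero, whereas its limit is $v_*$. Corollary 6.1 there applies in all iterations an estimate that was derived only for $k\in U$. Neither gap affects the global theorem.
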